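\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\ce}[1]{\lceil #1\rceil}
\DeclareMathOperator{\cmp}{cmp}
\DeclareMathOperator{\hold}{hold}

\title{Time to Converge? The Representational Power of\\ Spiking Neural Networks at Infinite Latency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A spiking neural network (SNN) with a static input can be run for any number of time steps, and its firing rates are commonly expected to approach the activations of a conventional network of the same size. We study what finite feedforward networks of discrete-time leaky integrate-and-fire neurons compute in this limit, and prove a trichotomy. Without leak, the limits are exactly the continuous piecewise linear functions. If every layer leaks, the only H\"older continuous limits are the constants. If both kinds of layers are allowed, one fixed network represents \emph{every} continuous function on $[0,1]^d$ exactly, and only a single bias depends on the function. With parameters in $\Q(\sqrt2)$, networks of the third kind represent every computable function, and it is undecidable whether their output neuron ever fires, although they have no recurrent connections. For a large class of targets, including the elementary functions of calculus, the error decays polynomially in the latency.
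\end{abstract}

\section{Introduction}

Spiking neural networks (SNNs) are studied as an energy-efficient alternative to artificial neural networks (ANNs). Most implementations use leaky integrate-and-fire (LIF) neurons in discrete time, present a static input at every step, and read the result from the firing rates in the last layer \citep{eshraghian}. Such networks have a resource that feedforward ANNs lack. Once the weights are fixed, one may still increase the latency $T$, that is, the number of time steps.

What this resource buys is not well understood. \citet{nguyen} formalized the model, proved universal approximation at $T=1$ for growing width, and showed that a first-layer neuron cuts the input space into $O(T^2)$ regions. They asked what latency and depth contribute to the computational capacity. They also observed numerically that the cuts behave differently with and without leak, and questioned whether large values of $T$ are useful. The standard picture, which underlies ANN-to-SNN conversion \citep{rueckauer}, is that latency only buys numerical precision: the SNN tends to an ANN with the same architecture.

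We therefore fix a finite network and let $T\to\infty$. The standard picture is correct when no layer leaks. When leaky and non-leaky layers are combined, it fails completely, and latency alone can replace any amount of width and depth.

\paragraph{Contributions.}
\begin{itemize}
\item For every set of allowed leak parameters, we determine which H\"older continuous functions are infinite-latency limits. They are the piecewise linear functions, the constants, or all of them (Theorem~\ref{thm:tri}).
\item We construct one network per input dimension that represents every continuous function, and every bounded measurable function almost everywhere, by changing one bias (Theorem~\ref{thm:univ}).
\item We show that feedforward SNNs with constant input can be programmed (Theorem~\ref{thm:prog}). This gives polynomial convergence rates for a natural complexity class of targets, the representation of all computable functions with algebraic weights, and undecidability. It also shows that firing rates need not exist.
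\end{itemize}

\paragraph{Related work.}
Approximation theorems for SNNs let the network change with the accuracy \citep{nguyen,neuman}. \citet{hundrieser} represent spike train functions of finite memory exactly, with a size that grows with the memory. Fixed-size universal ANNs exist for special activation functions, but their weights change with the accuracy \citep{maiorov,yarotsky21}. The closest results to ours are those of \citet{abadie}, who approximate any continuous function on an interval by running one \emph{recurrent} ReLU network for longer; see \citet{alltime} for rates. Storing a table in the digits of a real parameter goes back at least to \citet{siegelmann}. Simulations of universal computation by spiking networks also use recurrent connections \citep{maass,date}. In our setting, neurons exchange only bits and no signal ever returns to an earlier layer. To our knowledge, neither exact universality nor undecidability was known there.

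The two non-universal cases of the trichotomy rest on known ideas. The non-leaky limit is the basis of \citet{rueckauer}. A leaky neuron with constant current is a contracted rotation, whose exceptional parameters form a set of dimension zero \citep{laurent,janson}. In the universal case we use the record times of a deterministic random walk \citep{obryant,bruin} and standard definability arguments for counting logic \citep{bis}.

\section{The network model and its infinite-latency limit}

We use the discrete-time LIF-SNN of \citet{nguyen} with direct encoding. A network $\Phi$ has $L$ layers. Layer $\ell$ has a weight matrix $W^\ell$, a bias vector $b^\ell$, initial potentials $u^\ell(0)$, a \textbf{leak} $\beta^\ell\in[0,1]$ and a threshold $\vartheta^\ell>0$. Given $x\in[0,1]^d$, put $s^0(t)=x$ and, for $t\in\N=\{1,2,\dots\}$,
\begin{equation}\label{eq:lif}
\begin{aligned}
v^\ell(t)&=\beta^\ell u^\ell(t-1)+W^\ell s^{\ell-1}(t)+b^\ell,\\
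s^\ell(t)&=\one[v^\ell(t)\ge\vartheta^\ell],\qquad u^\ell(t)=v^\ell(t)-\vartheta^\ell s^\ell(t),
\end{aligned}
\end{equation}
entrywise. We call $W^\ell s^{\ell-1}(t)+b^\ell$ the \textbf{current}. A layer is \textbf{leaky} if $\beta^\ell<1$ and \textbf{non-leaky} if $\beta^\ell=1$.

\begin{definition}[Representation]
The realization of $\Phi$ at latency $T$ is
\[
R_T(\Phi)(x)=b_{\rm out}+\frac1T\sum_{t=1}^T\langle w_{\rm out},s^L(t)\rangle .
\]
The network \textbf{represents} $f$ if $R_T(\Phi)(x)\to f(x)$ for all $x\in[0,1]^d$. For a nonempty set $\Lambda\subseteq[0,1]$, let $\mathcal F(\Lambda)$ be the class of functions represented by networks with all leaks in $\Lambda$.
\end{definition}

This is the membrane potential decoder of \citet{nguyen} with uniform temporal weights. No parameter depends on $T$.

\begin{definition}[$\beta$-networks]
Let $\beta\in[0,1)$. A \textbf{$\beta$-network} has all leaks in $\{\beta,1\}$, all thresholds equal to $1$, and all other parameters in the field $\Q(\sqrt2,\beta)$. Its last layer is a single neuron, and $R_T$ is the firing rate of that neuron.
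\end{definition}

Lipschitz and H\"older conditions refer to the maximum norm. The positive constants $c,C$ may change from line to line and never depend on $T$ or $x$.

\section{Structure of infinite-latency limits}

\subsection{The role of the leak}

\begin{theorem}[Trichotomy]\label{thm:tri}
Let $\Lambda\subseteq[0,1]$ be nonempty.
\begin{enumerate}[label=(\roman*)]
\item If $\Lambda=\{1\}$, then $\mathcal F(\Lambda)$ is the class of continuous piecewise linear functions with finitely many pieces.
\item If $1\notin\Lambda$, then every $f\in\mathcal F(\Lambda)$ is locally constant outside a closed null set. If $f$ is H\"older continuous, it is constant.
\item In all other cases, $\mathcal F(\Lambda)$ contains every bounded pointwise limit of continuous functions. Moreover, the almost everywhere limits of networks with leaks in $\Lambda$ are, up to null sets, exactly the bounded measurable functions.
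\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
A non-leaky neuron applies a clipped ReLU to its mean current, which gives (i). For (ii), the cuts that a leaky first-layer neuron makes at all times accumulate on a set of dimension zero. Part (iii) follows from Theorem~\ref{thm:univ} below. See Appendix~\ref{app:tri}.
\end{proof}

\begin{remark}[Effective number of regions]
Part (ii) needs a leak only in the first layer. Its proof shows that, outside a set of currents of measure $O(n^5\beta^n)$, a leaky neuron has only $O(n^5)$ regions, however large $T$ is. This confirms the suspicion of \citet[Section~5.2]{nguyen} that almost all of its regions become negligibly thin.
\end{remark}

\subsection{A universal network}

\begin{theorem}[One network for all functions]\label{thm:univ}
For every $d\in\N$ and $\beta\in[0,1)$ there is a $\beta$-network $U$ with inputs $(x,\theta)\in[0,1]^d\times[0,1]$ that has the following properties.
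\begin{enumerate}[label=(\roman*)]
\item For every sequence of continuous functions $f_k:[0,1]^d\to[0,1]$ there is a $\theta$ such that $R_T(U)(x,\theta)\to\lim_kf_k(x)$ at every $x$ where the latter limit exists.
\item For every continuous $f:[0,1]^d\to[0,1]$ there is a $\theta$ such that $R_T(U)(\cdot,\theta)\to f$ uniformly.
\item If $f$ is $1$-Lipschitz, the error in (ii) is at most $C(\log T)^{-1/d}$ for all $T\ge2$, where $C$ depends only on $d$ and $\beta$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
The digits of $\theta$ list finer and finer tables of function values. By Theorem~\ref{thm:prog}, a fixed network can decode them and look up $x$. See Appendix~\ref{app:cons}.
\end{proof}

The input $\theta$ feeds a single first-layer neuron, so fixing it amounts to choosing one bias. For leaks in $\{0,1\}$, the rate in (iii) is optimal even if all parameters may change with $T$.

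\begin{proposition}\label{prop:lower}
For every architecture there is $c>0$ with the following property. For each $T\ge2$, some $1$-Lipschitz $f:[0,1]^d\to[0,1]$ satisfies $\|R_T(\Phi)-f\|_\infty\ge c(\log T)^{-1/d}$ for all $\Phi$ with this architecture and leaks in $\{0,1\}$.
\end{proposition}

\section{Computational power of feedforward SNNs}

\subsection{Programming a network}

The \textbf{lower elementary} functions \citep{skolem} form the smallest class of functions $\N_0^k\to\N_0$ that contains constants, projections, addition and truncated subtraction, and is closed under composition and bounded summation $f\mapsto\sum_{i\le y}f(x,i)$. The class contains multiplication and division with remainder. It is closed under definition by cases and under bounded quantification, counting and search.

\begin{theorem}[Programming theorem]\label{thm:prog}
Let $\beta\in[0,1)$, and let $g$ be lower elementary with $g(n,a)\le n$ for $a\in\{0,\dots,n\}^d$. There are a $\beta$-network $\Phi$ and constants $c,C>0$ such that, for all $T\ge C$ and $x\in[0,1]^d$, the value $R_T(\Phi)(x)$ lies within $CT^{-c}$ of the convex hull of
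\begin{equation}\label{eq:hull}
\Big\{\tfrac1n\,g(n,a):\ T^c\le n\le T,\ a\in\{0,\dots,n\}^d,\ \|a-nx\|_\infty\le2\Big\}.
\end{equation}
\end{theorem}

\begin{proof}[Proof sketch]
A leaky layer provides Boolean gates. A non-leaky neuron can act as a queue of tokens, but reading a queue empties it, and without feedback its content cannot be restored. We therefore store an integer $K$ as the phase shift $K\sqrt2 \bmod 1$ between two neurons that rotate at the same speed. This phase can be observed any number of times, and $O(n)$ steps of observation decide whether $K=0$ when $|K|\le n$.

To make time for these observations, the network needs a clock that slows down, but only polynomially. We build one from the record times of the walk $\sum_t(-1)^{\fl{t(\sqrt2-1)}}$. Composing this clock with itself gives nested loops, which evaluate $g$. A last phase shift holds the current estimate as a firing rate while the next one is computed. The proof occupies Appendices~\ref{app:rot}--\ref{app:prog}.
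\end{proof}

\subsection{Polynomial latency}

Call $f:[0,1]^d\to[0,1]$ \textbf{lower elementary} if $|g(n,a)/n-f(a/n)|\le C/n$ for some lower elementary $g$, all $n\in\N$ and all $a\in\{0,\dots,n\}^d$. After rescaling, this covers rational polynomials, roots, $\exp$, $\log$ and $\sin$ on compact intervals with rational endpoints; see \citet{tent}. Call a network \textbf{non-saturating} if each non-leaky neuron starts below its threshold and never receives a current above it.

\begin{corollary}\label{cor:poly}
For a H\"older continuous $f:[0,1]^d\to[0,1]$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $f$ is lower elementary.
\item Some non-saturating $0$-network satisfies $\|R_T(\Phi)-f\|_\infty=O(T^{-c})$ for some $c>0$.
\end{enumerate}
If (i) holds, then for every $\beta\in[0,1)$ some $\beta$-network converges to $f$ at a polynomial rate.
\end{corollary}

\subsection{Computability and undecidability}

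\begin{corollary}\label{cor:comp}
Let $\beta\in[0,1)$ be rational, so that all parameters of a $\beta$-network lie in $\Q(\sqrt2)$.
\begin{enumerate}[label=(\roman*)]
\item Every computable $f:[0,1]^d\to[0,1]$ is the uniform limit of $R_T(\Phi)$ for some $\beta$-network $\Phi$.
\item There is one $\beta$-network whose limiting rate at the input $1/e$, $e\in\N$, is $1$ if the $e$-th Turing machine halts and $0$ otherwise.
\item It is undecidable whether the output neuron of a given $\beta$-network ever fires on the input $0$. Hence no computable function of the network bounds the time to its first output spike.
\item There is a $\beta$-network with $\liminf_TR_T(\Phi)(x)=0$ and $\limsup_TR_T(\Phi)(x)=1$ for every $x$.
\end{enumerate}
\end{corollary}

\subsection{Finite precision}

Exact parameters are needed only for $T=\infty$.

\begin{proposition}\label{prop:robust}
Fix the network $\Phi$ of Theorem~\ref{thm:prog}. For every $T\ge C$ there is a ball of radius $cT^{-3}$ in parameter space such that all networks in this ball, with the decoder of $\Phi$, satisfy the conclusion of that theorem at latency $T$. The ball contains networks in which every layer leaks and every parameter has $O(\log T)$ bits.
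\end{proposition}

For example, a H\"older continuous lower elementary function is approximated to accuracy $\varepsilon$ by a fully leaky network of fixed size. The latency and the membrane time constants $1/(1-\beta^\ell)$ are polynomial in $1/\varepsilon$, and the weights have $O(\log(1/\varepsilon))$ bits.

\section{Conclusion}

Latency refines a piecewise linear function when no layer leaks, and it refines a staircase when the first layer leaks. When both kinds of layers are available, it gives a fixed feedforward network the power of a general computer. Consequently, no theory that replaces each neuron by a rate function can describe all discrete-time LIF-SNNs, even for static inputs.

These are statements about representation. Our networks are large, the exponent $c$ is small, and we make no claim that training finds such networks. The construction also depends on reset by subtraction. It remains open which depth is needed for universality, and whether saturating neurons or leaks in $(0,1)$ enlarge the class in Corollary~\ref{cor:poly}.

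\appendix
\section{Roadmap to the Appendix}

\begin{itemize}
\item Section~\ref{app:rot} collects facts about the rotation by $\gamma:=\sqrt2-1$.
\item Section~\ref{app:circ} reduces the design of networks to circuits with three operations.
\item Section~\ref{app:gen} shows that a circuit without input can emit any lower elementary sequence with polynomial delay. This is the main step.
\item Section~\ref{app:prog} proves Theorem~\ref{thm:prog} and Proposition~\ref{prop:robust}.
\item Sections~\ref{app:cons} and~\ref{app:tri} prove the remaining statements.
\end{itemize}
We write $\{y\}$ for the fractional part of $y$ and $\|y\|$ for its distance to $\Z$. A \textbf{train} is a map $a:\N\to\{0,1\}$. We put $a(0)=0$, and call $\#a(t)=\sum_{r\le t}a(r)$ the \textbf{count} of $a$.

\section{Proofs}

\subsection{The rotation by $\sqrt2-1$}\label{app:rot}

The Pell numbers are $P_0=0$, $P_1=1$ and $P_{k+1}=2P_k+P_{k-1}$. Consecutive ones are coprime, and $P_k$ has the parity of $k$. From $1/\gamma=2+\gamma$ we get, for $k\ge1$,
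\begin{equation}\label{eq:pell}
P_k\gamma=P_{k-1}-(-\gamma)^k,\qquad 2\sqrt2\,P_k=\gamma^{-k}-(-\gamma)^k .
\end{equation}
Put $p_k=P_{2k}$. Then $p_{k+1}=6p_k-p_{k-1}$, and for $k\ge1$,
\begin{equation}\label{eq:pk}
5p_k\le p_{k+1}\le6p_k,\qquad \{-p_k\gamma\}=\gamma^{2k}\in\Big[\frac1{3p_k},\frac1{2p_k}\Big].
\end{equation}

\begin{lemma}\label{lem:rot}
Let $I\subseteq[0,1)$ be a half-open interval of length $\delta$.
\begin{enumerate}[label=(\alph*)]
\item $\|m\gamma\|\ge1/(4|m|)$ for every integer $m\ne0$.
\item If $\delta>0$, any $\fl{9/\delta}$ consecutive integers include an $m$ with $\{m\gamma\}\in I$.
\item Any $N$ consecutive integers include $N\delta+O(\sqrt N)$ such $m$, with an absolute implied constant.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $m>0$, and let $p$ be the integer nearest to $m\sqrt2$. Then $|m\sqrt2-p|=|2m^2-p^2|/(m\sqrt2+p)\ge1/(4m)$, which is (a).

Let $q=P_k$. By \eqref{eq:pell}, any $q$ consecutive multiples of $\gamma$ lie, modulo $1$, within $\gamma^k<1/(2q)$ of $q$ equally spaced points. So $q\delta+O(1)$ of them fall in $I$, and at least one does if $q\ge3/\delta$. Since $P_{k+1}\le3P_k$, we may choose $q\in[3/\delta,9/\delta]$ for (b). For (c), cut the integers into groups of size $q\in[\sqrt N,3\sqrt N]$.
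\end{proof}

The next lemma follows from \citet[Theorem~11]{bruin}. We include a short proof.

\begin{lemma}\label{lem:rec}
For $k\ge1$, the walk $S(t)=\sum_{r=1}^t(-1)^{\fl{r\gamma}}$ first reaches the value $2k$ at $t=p_k$.
\end{lemma}

\begin{proof}
Let $Z(n)=\sum_{r=0}^{n-1}(-1)^{\fl{r\gamma}}=S(n-1)+1$. The integers $r$ with $\fl{r\gamma}=m$ form a run that starts at $\ce{m/\gamma}$ and has length $2+\ce{(m+1)\gamma}-\ce{m\gamma}$. This length is $3$ if $m=\fl{i/\gamma}=2i+\fl{i\gamma}$ for an integer $i$, and $2$ otherwise. Summing over the runs $m=0,\dots,M-1$ gives
\[
Z(\ce{M/\gamma})=2+Z(\ce{M\gamma})\qquad\text{for odd }M .
\]
These values are the local maxima of $Z$.

Suppose that $Z$ first reaches $2k+1$ at $p_k+1$, as is true for $k=0$. A local maximum of height at least $2k+3$ requires $\ce{M\gamma}\ge p_k+1$, that is, $M>p_k/\gamma=P_{2k+1}-\gamma^{2k}$. The least such $M$ is the odd number $P_{2k+1}$, for which $\ce{M\gamma}=p_k+1$. This maximum has height exactly $2k+3$, and it is located at $2M+\ce{M\gamma}=p_{k+1}+1$. The lemma follows by induction.
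\end{proof}

\subsection{Circuits of spike trains}\label{app:circ}

\begin{definition}[Circuits]
A \textbf{circuit} starts from its input trains and the constant train $1$. It forms finitely many new trains, each from earlier ones, by the following operations.
\begin{description}
\item[(B)] Apply a Boolean function at each time step.
\item[(P)] Form $t\mapsto\fl{\lambda_0+\sum_j\lambda_j\,\#a_j(t)}\bmod2$, where all $\lambda_j\in\Q(\sqrt2)$.
\item[(Q)] Given a \emph{push} train $a$ and a \emph{pop} train $b$, form the \emph{success} train $s$ of a queue with \emph{content} $Q$, where $Q(0)=0$ and
\[
s(t)=b(t)\,\one[Q(t-1)+a(t)\ge1],\qquad Q(t)=Q(t-1)+a(t)-s(t).
\]
\end{description}
\end{definition}

\begin{lemma}\label{lem:real}
For every circuit with $d$ inputs and every $\beta\in[0,1)$, there is a $\beta$-network whose output neuron, on input $x$, emits the output of the circuit on the trains $\xi_i(t)=\fl{tx_i}-\fl{(t-1)x_i}$. For $\beta=0$ the network is non-saturating.
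\end{lemma}

\begin{proof}
A non-leaky neuron with $u(0)\in[0,1)$ and currents $I(t)\in[0,1]$ has count $\fl{u(0)+\sum_{r\le t}I(r)}$. So a first layer of $d$ non-leaky neurons produces the $\xi_i$. A neuron with one weight $1$, no bias and $u(0)=0$ copies a train, whatever its leak. Hence each operation may use layers of its own while all other trains are copied forward.

\emph{Operation (B).} It suffices to realize NAND. Let $y(t)=\frac32-a(t)-b(t)$ and $M=2/(1-\beta)$. A neuron with leak $\beta$, initial potential $My(0)$ and current $M(y(t)-\beta y(t-1))$ has
\[
v(t)=My(t)-\sum_{r<t}\beta^{t-r}s(r).
\]
This is at least $1$ if $y(t)\ge\frac12$, and negative if $y(t)=-\frac12$. So the neuron computes NAND.

If $\beta>0$, its current involves $a(t-1)$ and $b(t-1)$, which we obtain as follows. Two non-leaky neurons with current $a(t)/2$ and initial potentials $0$ and $\frac12$ split $a$ into trains $a'$ and $a''$. Neither has two consecutive spikes. A non-leaky neuron with current $2a'(t)$ and $u(0)=0$ therefore emits $a'(t)+a'(t-1)$, and likewise for $a''$. The sum of these two outputs minus $a(t)$ is $a(t-1)$. These doubling neurons are the only non-leaky neurons in the proof with a current above $1$, and for $\beta=0$ they are omitted.

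\emph{Operation (Q).} A non-leaky neuron with current $b-a$ and $u(0)=0$ has potential $u(t)=-Q(t)$. It fires exactly when a pop fails, and (B) then gives $s$.

\emph{Operation (P).} Let $\pi$ be the required train. By (B), form the indicator train of each value $\epsilon$ of the vector $(a_j(t))_j$, and give it the weight $\{\sum_j\lambda_j\epsilon_j/2\}$. This yields a current $I(t)\in[0,1)$. With $Y(t)=\lambda_0/2+\sum_{r\le t}I(r)$ we have $\pi(t)=\fl{Y(t)+\frac12}-\fl{Y(t)}$, and we use this formula for $\pi(0)$ as well.

Two non-leaky neurons with current $I$ and initial potentials $\{Y(0)\}$ and $\{Y(0)+\frac12\}$ emit trains $s,s'$ with $s'(t)-s(t)=\pi(t)-\pi(t-1)$. A third one, with current $(1+s'-s)/2$ and initial potential $\pi(0)/2$, has count $\fl{(t+\pi(t))/2}$. A fourth one, with current $\frac12$ and $u(0)=0$, fires at even $t$. If $s'(t)\ne s(t)$, then $\pi(t)=s'(t)$. Otherwise the third neuron fires if and only if $t+\pi(t)$ is even. So $\pi$ is a Boolean function of these four trains.
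\end{proof}

From now on we work with circuits. We will use the following devices.

\paragraph{Running on a clock.} Let $\kappa$ be a train with spikes at $\sigma_1<\sigma_2<\cdots$. In a circuit, replace the constant $1$ by $\kappa$, and multiply every input and every new train by $\kappa$. Then no count or queue changes between the spikes of $\kappa$. The new circuit performs step $i$ of the old one at time $\sigma_i$, and is silent at all other times.

\paragraph{Residues and delays.} The train $\one[\#a\equiv r \bmod R]$ equals $\fl{(\#a-r)/R}-\fl{(\#a-r-1)/R}$, so (P) and (B) provide it. The delayed train $a(t-1)$ is the union of the success trains of two queues. One is pushed by $a$ at even times and popped at all odd times, and the other the opposite way.

\paragraph{Holding.} Let $\hold(a,\kappa)(t)$ be the value of $a$ at the last spike of $\kappa$ up to and including $t$, or $0$ if there is none. To compute it, form $a(i)\oplus a(i-1)$ on the clock $\kappa$ and take the parity of its count.

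\paragraph{Registers.} A \textbf{register} is a finite sum
\[
K(t)=\sum_r\chi_r(t)\Big(k_r+\sum_jk_{rj}\,\#a_j(t)\Big),
\]
where the $\chi_r$ and $a_j$ are trains of the circuit and the coefficients are integers. Every register satisfies $|K(t)|\le Ct$. Examples are $t$ itself, trains, queue contents, and sums and differences of registers. By (P) and a case distinction on the $\chi_r$, the train $\fl{K\gamma}\bmod2$ is available. Hence, for registers $K'$ and $K$, so is
\[
\cmp(K',K):=\one\big[\{K'\gamma\}<\{K\gamma\}\big]=\fl{K'\gamma}-\fl{K\gamma}-\fl{(K'-K)\gamma}.
\]

\paragraph{Local counts.} Suppose a train marks the first steps of a partition of $\N$ into intervals (\emph{blocks}) of nondecreasing length. Then the number of spikes of a train $a$ in the current block, up to and including $t$, is a register. To see this, let $a$ push queue $r\in\{0,1\}$ during the blocks whose index has parity $r$, and pop that queue at every step of the other blocks. Each queue is empty again before it is reused, so the local count is the content of the queue being pushed.

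\subsection{Generating sequences without feedback}\label{app:gen}

\begin{definition}[Generable trains]
A finite tuple $w$ of trains is \textbf{generable} if a circuit without input computes a train $\kappa$ and a tuple $\hat w$ such that $\kappa$ has infinitely many spikes $\sigma_1<\sigma_2<\cdots$, with $\sigma_i\le Ci^C$ and $\hat w(\sigma_i)=w(i)$.
\end{definition}

Two closure properties are immediate.
\begin{description}
\item[(G1)] A generable tuple stays generable if we append trains that a circuit computes from it. Indeed, run that circuit on the clock $\kappa$.
\item[(G2)] If the $i$-th spike of some component of a generable tuple occurs by time $Ci^C$ for all $i$, then the subsequence of the tuple at these spikes is generable.
\end{description}

\begin{lemma}[A slowing clock]\label{lem:clock}
Partition $\N$ into consecutive blocks of lengths $1,2,3,\dots$. The pair of trains marking the first and the last steps of the blocks is generable.
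\end{lemma}

\begin{proof}
\emph{Step 1: epochs.} Pop a queue when $\fl{t\gamma}$ is even and push it otherwise. A pop fails exactly when the walk $S$ reaches a new positive maximum. By Lemma~\ref{lem:rec}, every second failure gives a train with spikes at $p_1,p_2,\dots$. Running this circuit with its own output as the clock, in a second copy, gives spikes at $E_j:=p_{p_j}$ for $j\ge1$. Add a spike at $E_0:=1$, and call $[E_j,E_{j+1})$ epoch $j$.

For $j\ge1$ put $\delta_j=\{-E_j\gamma\}=\gamma^{2p_j}$. By \eqref{eq:pk} we have $\delta_j^6\le\delta_{j+1}\le\delta_j^5$, and therefore
\begin{equation}\label{eq:epoch}
\frac1{3E_j}\le\delta_j\le\frac1{2E_j},\qquad 10E_j^5\le E_{j+1}\le(3E_j)^6 .
\end{equation}
Also $E_1=12$, so the epochs have increasing lengths. The local count of the constant train is $t-E_j+1$. Hence there is a register $K$ that equals $-E_j$ throughout epoch $j$.

\emph{Step 2: sparse returns.} Let $V_j=\{m\in\Z:\{m\gamma\}<\delta_j\}$. By Lemma~\ref{lem:rot} and \eqref{eq:epoch}, distinct elements of $V_j$ differ by more than $E_j/2$, and any $27E_j$ consecutive integers meet $V_j$. In epoch $j\ge1$, the train $\cmp(K',K)$ tests whether the register $K'$ lies in $V_j$.

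\emph{Step 3: starting the blocks.} Take two queues. In epoch $j$, push queue $j+1\bmod2$ at every even time, and pop queue $j\bmod2$ at the spikes of $\cmp(t,K)$. Let $e$ be the union of the two success trains, and let $t_1<t_2<\cdots$ be its spikes. There are none in epoch $0$.

For $j\ge1$, a total of $E_j/2-1$ tokens is pushed before time $E_j$. By Step 2 and induction on $j$, all of them have been popped by time $E_j+27E_j^2/2\le14E_j^2$. So if $t_n$ lies in epoch $j$, then
\begin{equation}\label{eq:tn}
t_n\in V_j,\qquad n<E_j/2,\qquad t_n+n<15E_j^2<E_{j+1},\qquad t_n+n<t_{n+1}.
\end{equation}
If $j\ge2$, then also $n\ge E_{j-1}/2$. By \eqref{eq:epoch}, this gives $t_n+n\le15(6n)^{12}$.

\emph{Step 4: ending the blocks.} On $[t_n,t_n+n]$ we have $\#e(t)=n$ and $K(t)=-E_j$. The only element of $V_j$ in $[t_n-n,t_n]$ is $t_n$. So the only spike of $o:=\cmp(t-\#e,K)$ in $[t_n,t_n+n]$ is at $t_n+n$. Hence $\kappa:=\hold(e,e\vee o)$ is the indicator of $\bigcup_n[t_n,t_n+n)$.

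On the clock $\kappa$, the train $e$ marks the first steps of blocks of lengths $1,2,3,\dots$, and $\cmp(t-\#e+1,K)$ marks their last steps. The $i$-th spike of $\kappa$ occurs before $t_i+i$, which is polynomially bounded by Step 3.
\end{proof}

\begin{lemma}[Stretching]\label{lem:stretch}
Let $w$ be generable and $R\in\N$. There is an increasing, polynomially bounded sequence $\ell_i\ge Ri$ such that the tuple obtained by repeating each $w(i)$ exactly $\ell_i$ times is generable, together with markers of the first and last repetitions.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:clock} and (G1), we may use blocks of lengths $1,2,3,\dots$. Let $\kappa$, $\hat w$ and $\sigma_i$ belong to a circuit generating $w$. Run this circuit on the clock formed by the first steps of blocks $R,2R,3R,\dots$, and hold its outputs from the first step of each block. The held train $\kappa$ is $1$ exactly on the blocks numbered $R\sigma_i$, where the held tuple $\hat w$ equals $w(i)$. Apply (G2) to these blocks. This gives the claim with $\ell_i=R\sigma_i$.
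\end{proof}

\begin{lemma}[Zero test]\label{lem:zero}
If $w$ is generable and $K$ is a register of a circuit with input $w$, then $(w,\one[K=0])$ is generable.
\end{lemma}

\begin{proof}
By (G1), assume that all trains occurring in $K$ are components of $w$. Choose an integer $C$ with $|K(i)|\le Ci$, and stretch $w$ with $R=36C$. By counting spikes only at first repetitions, we get a register $\tilde K$ that equals $K(i)$ throughout the $i$-th block of repetitions.

Let $z=\cmp(t,\tilde K)$. If $K(i)=0$, then $z$ is silent in that block. Otherwise $\{K(i)\gamma\}\ge1/(4Ci)$. The block has at least $36Ci$ steps, so $z$ spikes in it by Lemma~\ref{lem:rot}(b). Thus $\hold(z,z\vee\mathrm{first})$ equals $\one[K(i)\ne0]$ at the last step of the block. Apply (G2) to the last steps.
\end{proof}

\begin{lemma}[Nested loops]\label{lem:loops}
Let $r\in\N$. Index the time steps by the tuples $(n,z_1,\dots,z_r)$ with $n\in\N$ and $0\le z_l<n$, in lexicographic order. For $0\le l\le r$, a \emph{level-$l$ block} is a maximal interval on which $(n,z_1,\dots,z_l)$ is constant. The trains marking the first and last steps of the blocks of all levels are jointly generable, and $n,z_1,\dots,z_r$ are registers over them.
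\end{lemma}

\begin{proof}
Start from the partition of $\N$ into singletons and apply Lemma~\ref{lem:stretch} $r$ times. This generates the first-step markers of successively finer partitions $\Pi_0,\dots,\Pi_r$, where $\Pi_r$ consists of singletons. For $l<r$, the $i$-th block of $\Pi_l$ contains at least $i$ blocks of $\Pi_{l+1}$. In each partition the block lengths are nondecreasing and polynomially bounded, because stretching by an increasing, polynomially bounded sequence preserves both properties.

Let $n$ be the count of the markers of $\Pi_0$. Let $z_l+1$ be the local count of the markers of $\Pi_l$ in the blocks of $\Pi_{l-1}$. These are registers. Every block inside the $n$-th block of $\Pi_0$ has index at least $n$, so every tuple in $\{0,\dots,n-1\}^r$ occurs there exactly once, in lexicographic order.

We have $z_l\ge n$ if and only if $z_l-n$ has vanished at some step so far in the current block of $\Pi_{l-1}$. Lemma~\ref{lem:zero} and a hold detect this. Use (G2) to keep only the steps with all $z_l<n$. The first step of each surviving block survives, so we obtain the required first-step markers. The new block lengths $n^{r-l}$ are nondecreasing, so $n$ and the $z_l$ are registers as before. Zero tests for $z_l-n+1$ give the last-step markers.
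\end{proof}

\begin{theorem}\label{thm:gen}
Every lower elementary sequence $w:\N\to\{0,1\}^m$ is generable. The circuit can be computed from an expression defining $w$.
\end{theorem}

\begin{proof}
\emph{Step 1: counting terms.} Let variables range over $\{0,\dots,n-1\}$. A \emph{term} is built from $1$ and variables by sums, differences, indicators $\one[\tau=0]$, and counts
\[
\#\big\{(y_1,\dots,y_k)\in\{0,\dots,n-1\}^k:\ \tau=0\big\}.
\]
A \emph{formula} is an equation $\tau=0$. Formulas are closed under Boolean operations and quantifiers. They express the order, since $x<y$ means $\exists z\,(x+z+1=y)$. The number $n$ is a term, and so is $x^k$, which counts the $k$-tuples with all entries below $x$.

\emph{Step 2: evaluating formulas.} We claim that the truth values of finitely many closed formulas, as trains indexed by $n$, are jointly generable. Rename bound variables so that each subterm lies in the scope of exactly $z_1,\dots,z_l$ for some $l$, its \emph{depth}. Apply Lemma~\ref{lem:loops} with $r$ at least the largest depth.

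By induction on subterms, we enlarge the generable tuple so that each subterm of depth $l$ has a register that equals its value at the last step of every level-$l$ block. Constants, variables, sums and differences are immediate. Indicators are given by Lemma~\ref{lem:zero}. Consider a count over $z_{l+1},\dots,z_{l+k}$ with condition $\tau=0$. Use Lemma~\ref{lem:zero} to mark those last steps of level-$(l+k)$ blocks at which the register of $\tau$ vanishes. The local count of this train in the level-$l$ blocks is the required register. A final zero test for each formula and (G2), applied to the last steps of level-$0$ blocks, prove the claim.

\emph{Step 3: defining lower elementary functions.} For every lower elementary $f$ there are a formula $\varphi_f$ and an increasing polynomial $p$ such that $p(\max x)$ bounds both $\max x$ and $f(x)$, and
\[
\varphi_f(x,y)\iff y=f(x)\qquad\text{whenever } n>p(\max x)\text{ and } y<n .
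\]
This is clear for the initial functions. For a composition, quantify existentially over the intermediate values and enlarge $p$ to bound them. For $\sum_{i\le x'}f(x,i)$, enlarge $p$ and use
\[
y=\#\big\{(i,j):\ i\le x'\ \wedge\ \exists v\,(\varphi_f(x,i,v)\wedge j<v)\big\}.
\]

\emph{Step 4: conclusion.} Choose an integer $C\ge2$ such that $Ck^C>p(k)$ for all $k\ge1$ and all polynomials $p$ belonging to the components $w_j$. Apply Step 2 to the formulas
\[
\exists k\,(n=Ck^C)\qquad\text{and}\qquad\exists k\,\big(n=Ck^C\wedge\varphi_{w_j}(k,1)\big),\quad j=1,\dots,m .
\]
Restricting by (G2) to the spikes of the first one gives $w$. Every step of the construction is explicit, which proves the last assertion.
\end{proof}

\subsection{Proof of the programming theorem}\label{app:prog}

\begin{proof}[Proof of Theorem~\ref{thm:prog}]
By Lemma~\ref{lem:real}, it suffices to build a circuit with inputs $\xi_1,\dots,\xi_d$.

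\emph{Step 1: values as phases.} For $b\in\{0,\dots,n\}^d$, let $G(n,b)$ be the least integer $K\ge0$ with
\[
\fl{nK\gamma}\bmod n=\min\{g(n,b),n-1\}.
\]
The left side equals $\fl{n\{K\gamma\}}$. So Lemma~\ref{lem:rot}(b) gives
\begin{equation}\label{eq:G}
G(n,b)<9n,\qquad \big|\{G(n,b)\gamma\}-g(n,b)/n\big|\le1/n .
\end{equation}
The function $G$ is lower elementary, because $\fl{m\sqrt2}$ is the largest $y\le2m$ with $y^2\le2m^2$.

\emph{Step 2: the program.} We use queues $\mathsf Q_0,\dots,\mathsf Q_d,\mathsf A,\mathsf B_0,\mathsf B_1$. The \emph{flag} of a queue records whether its most recent pop succeeded, and is computed by a hold. Write $\langle b\rangle=\sum_ib_i(n+1)^{i-1}$. The program consists of stages $n=1,2,\dots$. With $r=n\bmod2$, stage $n$ is the following list of instructions.
\begin{enumerate}
\item Push $\mathsf Q_0$ $n$ times. Then issue the instruction \texttt{open} $n$ times.
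\item Push $\mathsf A$ once. For $i=1,\dots,d$, repeat the following $n$ times: pop $\mathsf Q_i$, then issue $(n+1)^{i-1}$ times ``push $\mathsf A$ if the flag of $\mathsf Q_i$ is set''.
\item For each $b\in\{0,\dots,n\}^d$, in increasing order of $\langle b\rangle$, do the following. Pop $\mathsf A$. Issue $9n$ times ``pop $\mathsf B_r$ if the flag of $\mathsf A$ is set''. Issue $G(n,b)$ times ``push $\mathsf B_r$ if the flag of $\mathsf A$ is set''. Idle $9n-G(n,b)$ times.
\item Issue \texttt{show} $r$.
\end{enumerate}
There are finitely many kinds of instructions, and the list does not depend on $x$. Each part has a length that is a polynomial in $n$. So the instruction at a given position is found by bounded search, division with remainder and an evaluation of $G$. It is therefore a lower elementary function of the position.

By Theorem~\ref{thm:gen}, a circuit emits the instructions in order, with one train for each kind. If $\tau_n$ is the time of the $n$-th \texttt{show}, then $n^2\le\tau_n\le Cn^C$.

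\emph{Step 3: execution.} In addition to the listed operations, pop $\mathsf Q_0$ at every time step at which the most recent instruction is \texttt{open}. Push $\mathsf Q_i$ whenever such a pop succeeds and $\xi_i$ spikes. Each queue depends only on queues earlier in the list $\mathsf Q_0,\dots,\mathsf Q_d,\mathsf A,\mathsf B_0,\mathsf B_1$, so this is a circuit.

Suppose that all queues except $\mathsf B_0$ and $\mathsf B_1$ are empty at the start of stage $n$. In part 1, the pops of $\mathsf Q_0$ succeed at exactly $n$ consecutive time steps. So $\mathsf Q_i$ receives $a_i$ tokens, where $0\le a_i\le n$ and $|a_i-nx_i|<1$. Part 2 empties the $\mathsf Q_i$ and leaves $1+\langle a\rangle$ tokens in $\mathsf A$. In part 3, the flag of $\mathsf A$ is set exactly for those $b$ with $\langle b\rangle\le\langle a\rangle$. For each of them, $\mathsf B_r$ is emptied and refilled with $G(n,b)$ tokens. Hence stage $n$ ends with $G(n,a)$ tokens in $\mathsf B_r$, and all queues except $\mathsf B_0$ and $\mathsf B_1$ are empty again. Stage $n+1$ does not touch $\mathsf B_r$.

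\emph{Step 4: the output.} Let the register $K$ be the content of the queue named by the most recent \texttt{show}, and $0$ before the first one. The output train is $\cmp(t,K)$. On $[\tau_n,\tau_{n+1})$ we have $K=G(n,a)$, where $a$ is the vector measured in stage $n$. By Lemma~\ref{lem:rot}(c), any $N$ consecutive steps in this interval contain $N\{G(n,a)\gamma\}+O(\sqrt N)$ output spikes.

Discard the first $\sqrt T$ steps. For large $T$, the rest of $[1,T]$ is covered by at most $\sqrt T$ intervals $[\tau_n,\tau_{n+1})$, all with $T^c\le n\le T$. By the Cauchy--Schwarz inequality, the errors $O(\sqrt N)$ sum to $O(T^{3/4})$. Together with \eqref{eq:G}, this shows that the firing rate is within $O(T^{-1/4}+T^{-c})$ of a convex combination of elements of \eqref{eq:hull}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:robust}]
Consider the neurons after the first layer, for arbitrary first-layer trains. A non-leaky neuron has $v(t)-1=(m+m'\sqrt2)/D$, with a fixed integer $D$ and integers $m,m'=O(t)$. By Lemma~\ref{lem:rot}(a), there is $\zeta=c/T\le\frac12$ such that $v(t)\ge1$ or $v(t)\le1-2\zeta$ for all $t\le T$. The leaky neurons in Lemma~\ref{lem:real} satisfy $v(t)\ge1$ or $v(t)\le0$.

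In these layers, raise each initial potential by $\zeta$ and each bias by $(1-\beta^\ell)\zeta$. This raises all potentials by $\zeta$, changes no spike up to time $T$, and leaves a margin of $\zeta$ around the threshold. Take the result as the center of the ball. Potentials are $O(T)$, so changing all parameters by at most $\eta$ moves them by $O(\eta T^2)$ as long as the spikes agree. For $\eta=c'T^{-3}$ with small $c'$, induction on time and layers shows that these layers still execute the same circuit.

The potential of a perturbed first-layer neuron stays within $O(\eta T)$ of $[0,1]$. Summing \eqref{eq:lif} over $n$ consecutive steps shows that its number of spikes differs from $nx_i$ by at most $1+O(\eta T)\le2$. The proof of Theorem~\ref{thm:prog} uses nothing else about the input trains. Finally, the ball contains dyadic parameters with $O(\log T)$ bits and all leaks in $[0,1)$.
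\end{proof}

\subsection{Consequences of the programming theorem}\label{app:cons}

For a fixed prime $p$, a number is a power of $p$ if each of its divisors other than $1$ is a multiple of $p$. So $\fl{\log_pn}$, the base-$p$ digits of a fraction up to position $\log_pn$, and counts over these digits are lower elementary.

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
\emph{Encoding.} Let $f_0,f_1,\dots$ be continuous, and let $\omega_k$ be the modulus of continuity of $f_k$. For $m=2^k$ and $b\in\{0,\dots,m-1\}^d$, put
\[
\iota(m,b)=m^d+\sum_ib_im^{i-1},\qquad y_{\iota(m,b)}=\fl{mf_k(b/m)} .
\]
The index ranges $[m^d,2m^d)$ are disjoint. Put $y_j=0$ for all other $j\ge0$.

For $j=1,2,\dots$, write down $|y_j-y_{j-1}|$ digits, equal to $3$ if the difference is positive and to $1$ if it is negative, followed by one digit $2$. Let $w_1w_2\cdots$ be the resulting word, and let $\theta=\sum_iw_i5^{-i}$. Then $y_j$ is the sum of $w_i-2$ over all positions $i$ preceded by fewer than $j$ digits $2$.

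\emph{Decoding.} Define $g(n,a,a_0)$, independently of the $f_k$, as follows. Let $\ell$ be the largest integer with $8\cdot5^\ell<n$, and read the first $\ell$ base-$5$ digits of $a_0/n$. Let $J$ be the number of $2$s among them, and let $m=2^k$ be the largest power of two with $2m^d\le J$. Put $b_i=\min\{\fl{ma_i/n},m-1\}$. Compute $y=y_{\iota(m,b)}$ from these digits by the rule above, and return $\fl{ny/m}$, clipped to $[0,n]$. Return $0$ if $\ell<1$ or no such $m$ exists. This function is lower elementary. Let $U$ be the network that Theorem~\ref{thm:prog} provides for it, with $d+1$ inputs.

\emph{Error.} Suppose that $|a_0-n\theta|\le2$ and $\|a-nx\|_\infty\le2$. Since $\{5^\ell\theta\}\in[\frac14,\frac34]$ and $5^\ell|a_0/n-\theta|<\frac14$, the digits read are $w_1,\dots,w_\ell$. Hence $k=k(n)$ depends only on $n$ and $\theta$, and it tends to infinity. Since $m\le n$, we have $\|b/m-x\|_\infty\le3/m$, and so
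\begin{equation}\label{eq:err}
|g(n,a,a_0)/n-f_k(x)|\le2/m+\omega_k(3/m).
\end{equation}

For (i), insert zero functions at the start and repeat terms of the sequence so that $\omega_k(3\cdot2^{-k})\to0$. This does not change its pointwise limits. Then \eqref{eq:err} and Theorem~\ref{thm:prog} give the claim. For (ii), take $f_k=f$ for all $k$.

For (iii), consecutive entries of table $m$ differ by at most $2$ when only $b_1$ changes. At the other $O(m^{d-1})$ places, including the two ends of the table, they differ by at most $m$. So the entries with index below $2m^d$ take up $O(m^d)$ digits in total. Therefore $m\ge c(\log n)^{1/d}$ for large $n$, uniformly in $f$. As $n\ge T^c$ in \eqref{eq:hull}, the bound follows from \eqref{eq:err}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We use the standard counting argument; compare \citet{yarotsky17}. Fix $m$ input points, and fix the spikes of the preceding layer at these points. The spikes of a non-leaky neuron with current $I$ are then determined by the signs of the $mT^2$ forms
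\[
u(0)+\sum_{r\le t}I(r)-j\vartheta,\qquad 1\le j,t\le T,
\]
which are linear in its parameters. A neuron with leak $0$ needs only $mT$ forms. The signs of $R_T-\frac12$ are those of $m$ affine forms in the decoder parameters.

Any $N$ affine forms in $p$ variables have at most $(2N+1)^p$ sign vectors. So $R_T-\frac12$ has at most $2^L(2mT^2+1)^P$ sign vectors on the $m$ points, where $P$ depends only on the architecture. Take a grid of $m=M^d$ points with spacing $1/M$, where $M=\ce{C(\log T)^{1/d}}$. If $C$ is large, the bound is less than $2^m$, so some vector in $\{\pm1\}^m$ is missed. The corresponding values $\frac12\pm\frac1{2M}$ extend to a $1$-Lipschitz function with values in $[0,1]$. Every network has error at least $1/(2M)$ on this function.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
Suppose (i) holds and $f$ has H\"older exponent $\alpha\le1$. After clipping $g(n,a)$ to $[0,n]$, every element of \eqref{eq:hull} is within $O(n^{-\alpha})$ of $f(x)$. Theorem~\ref{thm:prog} and Lemma~\ref{lem:real} give (ii) and the last assertion.

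Suppose (ii) holds. We show by induction on the layers that each spike $s(t)$ on the input $a/n$ is a lower elementary function of $(t,n,a)$. Currents and their partial sums lie in $\Q(\sqrt2)$. Their coordinates are quotients of differences of lower elementary functions, so comparisons are lower elementary after clearing denominators and squaring. This settles neurons with leak $0$.

For a non-leaky neuron, put $X(t)=u(0)+\sum_{r\le t}I(r)$. Non-saturation gives $u(t)<1$, so $X(t)<\#s(t)+1$ for all $t$. Also $X(t)\ge\#s(t)$ at spike times. Hence $\#s(t)$ is the largest $j\le t$ such that $j=0$ or $X(r)\ge j$ for some $r\le t$. This is a bounded search, which completes the induction. Finally, take $g(n,a)=\fl{nR_T(\Phi)(a/n)}$ with $T=n^{\ce{1/c}}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:comp}]
We use the Davis--Putnam--Robinson--Matiyasevich theorem \citep{mat}: every recursively enumerable set has the form $\{z:\exists y\in\N_0^k\ D(z,y)=0\}$ for an integer polynomial $D$.

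(i) A computable $f$ is continuous, and there is a computable $h(m,b)\in\{0,\dots,m\}$ with $|h(m,b)/m-f(b/m)|\le2/m$ for $b\in\{0,\dots,m\}^d$. Choose $D$ such that $h(m,b)=v$ if and only if $D(m,b,v,y)=0$ for some $y$. Let $m=m(n)\le n$ be the largest number such that, for every $b\in\{0,\dots,m\}^d$, this equation has a solution $(v,y)$ with entries at most $n$. Put
\[
g(n,a)=\fl{n\,h(m,\fl{ma/n})/m},
\]
and $g=0$ if no such $m\ge1$ exists. All searches are bounded by $n$, so $g$ is lower elementary. Since $m(n)\to\infty$, the elements of \eqref{eq:hull} tend to $f(x)$ uniformly.

(ii) Let $D(e,y)$ define the halting set. Put $g(n,a)=n$ if there are $e\le n$ and $y$ with entries at most $n$ such that $D(e,y)=0$ and $|a-n/e|\le2$. Put $g(n,a)=0$ otherwise. For $x=1/e_0$ and large $n$, the conditions $|a-nx|\le2$ and $|a-n/e|\le2$ force $e=e_0$. So the set \eqref{eq:hull} is eventually $\{1\}$ if machine $e_0$ halts, and $\{0\}$ otherwise.

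(iii) Given $e$, let $w(k)=1$ if $D(e,y)=0$ has a solution with entries at most $k$, and $w(k)=0$ otherwise. Theorem~\ref{thm:gen} and Lemma~\ref{lem:real} produce, effectively in $e$, a network that emits $\kappa\wedge\hat w$. It fires at some time if and only if machine $e$ halts. Arithmetic in $\Q(\sqrt2)$ is exact, so a computable bound on the first spike time would decide this by simulation.

(iv) Let $\lambda(n)=\fl{\log_2\max\{n,1\}}$, and put $g(n,a)=n\cdot(\lambda(\lambda(\lambda(n)))\bmod2)$. For $T=2^{2^{2^k}}-1$ and large $k$, the set \eqref{eq:hull} is $\{(k-1)\bmod2\}$.
\end{proof}

\subsection{Proof of the trichotomy}\label{app:tri}

\begin{lemma}\label{lem:leaky}
Fix a neuron with leak $\beta<1$, and let its current be a constant $z$. There is a compact set $Z\subset\R$ such that the entire spike train, as a function of $z$, is constant on each component of $\R\setminus Z$. For every $n\in\N$, the set $Z$ is covered by $O(n^5)$ intervals of length $O(\beta^n)$.
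\end{lemma}

\begin{proof}
Rescale so that $\vartheta=1$. We first show that, over all $z$, only $O(n^4)$ words of length $n$ occur in the spike trains. A binary word is \emph{balanced} if any two of its factors of equal length have numbers of ones differing by at most one. There are $O(n^3)$ balanced words of length $n$ \citep{mignosi}. So it suffices to show that each spike train consists of a constant run, at most one further letter, and a balanced word.

If $z<0$, a silent step is followed only by silent steps. If $z>1$, a spike is followed only by spikes. Now let $z\in[0,1]$. The neuron is silent while $u$ stays negative, and it fires while $u$ stays at least $1$. On leaving either range, $u$ enters $[0,1)$ and remains there.

Consider two orbits that start at $u\ge u'$ in $[0,1)$, and let $\Delta$ be the difference of their counts. We claim that at all times either $\Delta=0$ and $u\ge u'$, or $\Delta=1$ and $u\le u'$. A step in which both orbits fire, or both are silent, preserves the current alternative. Otherwise only the higher orbit fires. Since $|v-v'|<1$, this exchanges the two alternatives. Hence the spike train is balanced once $u\in[0,1)$, and the word count follows.

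Solving \eqref{eq:lif} shows that $s(t)=1$ if and only if
\[
z\ge\frac{1-\beta}{1-\beta^t}\Big(1+\sum_{i=1}^{t-1}\beta^is(t-i)-\beta^tu(0)\Big).
\]
Let $Z$ be the closure of the set of right-hand sides, over all $t$ and all spike trains that occur. By induction on $t$, the spike train is constant on any interval that avoids $Z$. The times $t\le n$ contribute $O(n^5)$ points. For $t>n$, the right-hand side is within $O(\beta^n)$ of $(1-\beta)(1+\sum_{i=1}^n\beta^is(t-i))$, which takes $O(n^4)$ values.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tri}]
(i) For a non-leaky neuron put $X(t)=(u(0)+\sum_{r\le t}I(r))/\vartheta$, and suppose that $X(t)/t\to\rho$. Looking at the last spike up to time $t$ gives $\#s(t)\le\max\{0,\max_{r\le t}X(r)\}$. If $r$ is the last silent step up to time $t$, then $\#s(t)>X(r)-1+t-r$. If there is no such step, then $\#s(t)=t$. Together with $0\le\#s(t)\le t$, these bounds give
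\[
\#s(t)/t\to\min\{1,\max\{0,\rho\}\}.
\]
By induction on the layers, every network represents the function computed by a clipped ReLU network, which is continuous and piecewise linear.

Conversely, every continuous piecewise linear function is computed by a ReLU network \citep{arora}. By positive homogeneity, we can rescale its hidden activations to lie in $[0,1]$ on the cube. The non-leaky SNN with the same weights and with thresholds $1$ then represents the function.

(ii) Apply Lemma~\ref{lem:leaky} to each first-layer neuron with a nonzero weight vector. The inputs for which one of these currents lies in the corresponding set $Z$ form a closed null set. Outside this set, all spike trains of the network are locally constant, and hence so is $f$.

Now let $f$ be H\"older continuous with exponent $\alpha$, and restrict it to a segment in the cube. Along the segment, each first-layer current is either constant or an injective affine function. So $f$ is locally constant there outside a compact set $Z'$ that is covered by $O(n^5)$ intervals of length $O((\beta^1)^n)$. Thus $f(Z')$ has measure $O(n^5(\beta^1)^{\alpha n})$ for every $n$, and is a null set. On the rest of the segment, $f$ takes countably many values. The image of the segment is therefore an interval of measure zero, that is, a point. Hence $f$ is constant.

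(iii) Here $\Lambda$ contains $1$ and some $\beta<1$. The decoder can rescale the output, so we may assume that the target has values in $[0,1]$, and we may clip any approximating sequence to this range. The first assertion is then Theorem~\ref{thm:univ}(i), with $\theta$ absorbed into a bias. Every bounded measurable function is an almost everywhere limit of continuous functions, so the same theorem yields it almost everywhere. Conversely, the functions $R_T(\Phi)$ are measurable and uniformly bounded, so any almost everywhere limit agrees almost everywhere with a bounded measurable function.
\end{proof}

\end{document}
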